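# The Synchronization Radius of Time-Varying Quadratic Programs with Asynchronous Objective Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** When agents sample a strongly convex time-varying quadratic program at different times, the problem assembled from their samples can be nonconvex. We determine how much agreement prevents this. Suppose the Hessian is sparse on a connected graph, has spectrum in $[\mu,L]$ with $\kappa=L/\mu\ge12$, and is $\ell$-Lipschitz in time. For every graph and every choice of sample times, and up to absolute constants, strong convexity is guaranteed exactly when agents within $\sqrt\kappa$ hops sample within time $\mu/\ell$ of one another. If only the skew between neighbors is controlled, its critical value over all graphs is $(1.9449\ldots+o(1))\,\mu/(\ell\sqrt\kappa)$ as $\kappa\to\infty$. If neighbors are known only to have sampled nearby Hessians, then the tolerance on bounded-degree graphs with $N$ agents shrinks by a factor of order at most $\log N$. This factor is tight when $N\ge\kappa$ and $\kappa$ is large.

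## I. Introduction

Networks of agents track the solutions of changing optimization problems in power systems, robotics, and signal processing [2]. Most analyses let the whole network observe the objective at a single instant. Behrendt, Bell, and Hale [1] removed this requirement for quadratic programs (QPs). In their model, each agent computes with its own block row of the Hessian, sampled at its own time. They showed with a two-agent example that the resulting *aggregate* QP can be nonconvex [1, Theorem 1], and they suggested that restoring convexity would take network-wide agreement on the objective.

Such agreement is expensive. A sampling command relayed through a network reaches neighbors almost together, but it reaches distant agents at very different times. Clock synchronization behaves similarly: the worst-case skew between neighbors can be made logarithmic in the diameter, while the global skew is linear in it [3]. The elementary perturbation bound for the aggregate QP, given in (1) below, depends on the global skew and so deteriorates as the network grows.

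We show that local synchronization is enough, and we prove matching lower bounds. For graph-sparse Hessians with spectrum in $[\mu,L]$ and drift rate $\ell$, our contributions are as follows.

- For $\kappa=L/\mu\ge12$, we determine the critical drift rate of **every** connected graph and **every** choice of sample times to within a factor of 30. It is governed by the skew among agents at most $\sqrt{\kappa/12}$ hops apart (Theorem 1).
- Below this threshold, lock-step projected gradient iterations have a steady-state error proportional to the speed of the minimizer. Above it, if the sampling pattern repeats with a long enough period, no algorithm using block-row samples can locate even a motionless minimizer (Corollary 1).
- We find the critical skew between neighbors, in the worst case over graphs, with its exact leading constant as $\kappa\to\infty$ (Theorem 2).
- On bounded-degree graphs, we characterize up to constants when closeness of the sampled *Hessians* ensures strong convexity (Theorem 3). This weaker form of agreement can cost a factor $\log N$ (Corollary 2). It gives a size-independent guarantee for all $\kappa$ exactly on graph families with Yu's property A (Corollary 3).

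The closest work is [1], which shows that nonconvexity can occur but gives no threshold for it. The tracking lower bounds in [4] concern first-order methods that observe full gradients. The length $\sqrt\kappa$ is familiar as the decay length of inverses of sparse matrices [5].

Our sufficient conditions are relatives of the sharp Gårding inequality for difference schemes [6]. The exponent $2/3$ in Lemma 3 also appears in Gårding inequalities for Lipschitz symbols [7]. We use IMS localization [8], and related arguments control spectral edges in [9]. The new points here are estimates valid on arbitrary graphs and the examples that match them.

Property A was introduced in [10]. Sako [11] proved that it is equivalent to operator norm localization, and Elek [12] related it to local amenability using, among other tools, convex separation. Theorem 3 is a quantitative duality in the same spirit for matrices assembled row by row. Corollary 2 uses exponential weights as in [13] and the expander argument of [14].

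Section II states the problem and Section III connects it to tracking. Sections IV and V treat agreement on sample times and on objectives, respectively. Section VI gives a numerical example and Section VII concludes.

**Notation.** Let $[N]=\{1,\dots,N\}$ with $N\ge2$. Throughout, $G$ is a connected graph on $[N]$ with adjacency $i\sim j$ and distance $d_G$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\Pi$ denotes Euclidean projection. A vector $x$ has blocks $x_i\in\mathbb R^{n_i}$. A matrix $A$ has blocks $A_{ij}$ and block rows $A^{[i]}$, and it is *$G$-sparse* if $A_{ij}=0$ whenever $d_G(i,j)\ge2$. For $\varphi\in\mathbb R^N$, the matrix $P_{\{\varphi>s\}}$ projects onto the blocks $i$ with $\varphi_i>s$, and $P_{\{\varphi<s\}}$ is defined likewise. We fix $0<\mu<L$ and set $\kappa=L/\mu$ and $c=(L+\mu)/2$. The set $\mathcal Q_G$ consists of the symmetric $G$-sparse matrices with spectrum in $[\mu,L]$.

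## II. Problem Formulation

**Problem 1.** Using $N$ agents, of which agent $i$ updates $x_i$, track
$$x^*(t)=\arg\min_{x\in\mathcal X}\ \tfrac12x^TQ(t)x+r(t)^Tx.\qquad\Diamond$$

**Assumption 1.** $Q(t)\in\mathcal Q_G$ for all $t\in\mathbb R$. ◊

**Assumption 2.** $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_N$, where each factor is nonempty, compact, and convex. Its diameter is $d_{\mathcal X}$. ◊

**Assumption 3.** $\|Q(t)-Q(s)\|\le\ell|t-s|$ for all $s,t$. ◊

The graph records which agents are coupled, and a complete graph imposes no sparsity. In [1], each block row has its own Lipschitz constant. If $G$ has maximum degree $d$, then Assumption 3 holds with $\ell$ equal to $\sqrt{d+1}$ times the largest of these. Our positive results allow any block sizes, while our examples need only scalar blocks.

Agent $i$ samples at time $\theta_i$. It obtains $Q^{[i]}(\theta_i)$ and $r_i(\theta_i)$, which are the data that its update in [1] uses.

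**Problem 2 (Aggregate problem [1]).** Minimize $g(x)=\frac12x^T\Upsilon x+\Xi^Tx$ over $\mathcal X$, where $\Upsilon^{[i]}=Q^{[i]}(\theta_i)$ and $\Xi_i=r_i(\theta_i)$. ◊

The function $g$ is strongly convex if and only if
$$m(\Upsilon):=\min_{\|x\|=1}x^T\Upsilon x>0.$$
The *critical drift* $\ell_*(G,\theta)$ is the infimum of those $\ell$ for which some $Q(\cdot)$ satisfying Assumptions 1 and 3 has $m(\Upsilon)\le0$. We compare it with the local and global skews
$$\omega_R=\max\{|\theta_i-\theta_j|:d_G(i,j)\le R\},\qquad W=\max_i\theta_i-\min_i\theta_i.$$
With $t_0=\min_i\theta_i$, we have $\Upsilon-Q(t_0)=\int_{t_0}^{t_0+W}P_{\{\theta>s\}}\dot Q(s)\,ds$. This gives the elementary bound
$$m(\Upsilon)\ge\mu-\ell W.\tag{1}$$

## III. Update Law and Tracking

The update law of [1] is
$$x_i\leftarrow\Pi_{\mathcal X_i}\big[x_i-\gamma(\Upsilon^{[i]}x^i+\Xi_i)\big],\tag{2}$$
where $x^i$ is agent $i$'s copy of $x$. The vector $\Upsilon x+\Xi$ is the gradient of $g$ only when $\Upsilon$ is symmetric. We therefore argue directly and do not use the convergence theorems of [1]. In all of our examples, $\Upsilon$ is symmetric.

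To isolate the effect of sampling, our upper bound concerns *lock-step* iterations. Here each agent computes its $(k+1)$-st iterate from its neighbors' $k$-th iterates, which requires only waiting for neighbors.

**Lemma 1.** Let Assumptions 1 and 2 hold, and let $\|\Upsilon-cI\|\le c-m$ for some $m>0$. Suppose $x^*(\cdot)$ is $\sigma$-Lipschitz and $t-\Delta\le\theta_i\le t$ for all $i$. Then the lock-step iterates of (2), with $\gamma=1/c$ and $x(0)\in\mathcal X$, satisfy
$$\|x(k)-x^*(t)\|\le\Big(1-\frac mc\Big)^kd_{\mathcal X}+\frac{2c}{m}\,\sigma\Delta.$$

*Proof.* Put $E=\Upsilon-cI$. The iteration map $\Omega(x)=\Pi_{\mathcal X}[-(Ex+\Xi)/c]$ is a contraction with factor $1-m/c$. Optimality at time $\theta_i$ gives $\Omega_i(x^*(\theta_i))=x_i^*(\theta_i)$.

If $y(\cdot)$ is $\sigma$-Lipschitz, then the vector with blocks $y_i(t)-y_i(\theta_i)$ equals $\int_{t-\Delta}^tP_{\{\theta<s\}}\dot y(s)\,ds$, so its norm is at most $\sigma\Delta$. Apply this to $y=x^*$ and to $y=Ex^*/c$. It follows that $x^*(t)$ and $\Omega(x^*(t))$ are both within $\sigma\Delta$ of the vector with blocks $x^*_i(\theta_i)$. Hence
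$$\|x(k+1)-x^*(t)\|\le(1-m/c)\|x(k)-x^*(t)\|+2\sigma\Delta,$$
and the claim follows by induction. ∎

A singular aggregate, by contrast, defeats every algorithm.

**Lemma 2.** Let Assumptions 1 and 3 hold with scalar blocks, and let $\Upsilon v=0$ with $v\ne0$. Suppose agent $i$ samples at the times $\theta_i+zT$ for $z=0,1,2,\dots$, where $T\ge2W$. Then there are two instances of Problem 1, satisfying Assumptions 1–3 on the same box, that produce identical samples and have constant minimizers at distance $d_{\mathcal X}=2\|v\|$.

Consequently, at any time, any algorithm that sees the objective only through these samples has expected error at least $d_{\mathcal X}/2$ on one of the two instances.

*Proof.* Keep $Q$ on $[t_0,t_0+W]$, run it backward on $[t_0+W,t_0+2W]$, hold it constant until $t_0+T$, and extend it periodically. Assumptions 1 and 3 are preserved, and every round of samples yields the same $\Upsilon$.

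Let $\mathcal X=\prod_i[-|v_i|,|v_i|]$ and $r_\pm(t)=\mp Q(t)v$. The minimizers are $\pm v$, and in both instances every round yields $\Xi=\mp\Upsilon v=0$. The last claim follows from the triangle inequality. ∎

## IV. Agreement on Sample Times

### A. The Synchronization Radius

Let $-a$ be the largest zero of the derivative of the Airy function $\mathrm{Ai}$, so that $a=1.01879\ldots$. The next estimate involves neither the size of $G$ nor its degrees.

**Lemma 3.** Let Assumptions 1 and 3 hold. For an integer $R\ge1$, set
$$\eta=a\left(\frac{(L+\mu)\,\ell^2\omega_R^2}{4R^2}\right)^{1/3}+\ell\,\omega_R.$$
If $\eta<\mu$, then $\|\Upsilon-cI\|\le c-(\mu-\eta)$. In particular, $m(\Upsilon)\ge\mu-\eta$.

*Proof.* See Appendix B. ∎

Our first main result shows that a single choice of $R$ gives the right answer for all graphs and sample times.

**Theorem 1.** Let $\kappa\ge12$ and $R=\lfloor\sqrt{\kappa/12}\rfloor$. Fix any connected $G$ and any nonconstant $\theta$.

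1. If $\ell\omega_R\le\mu/6$, then every $Q(\cdot)$ satisfying Assumptions 1 and 3 has $\|\Upsilon-cI\|\le c-\mu/10$, and hence $m(\Upsilon)\ge\mu/10$.
2. If $\ell\omega_R\ge5\mu$, then some such $Q(\cdot)$ makes $\Upsilon$ symmetric and singular. Another makes $\Upsilon$ symmetric with a negative eigenvalue.

Consequently,
$$\frac{\mu}{6\,\omega_R}\le\ell_*(G,\theta)\le\frac{5\mu}{\omega_R}.$$

*Proof.* *Part 1.* We have $\kappa+1\le12(R+1)^2+1\le49R^2$. Thus $\eta/\mu\le a(49/144)^{1/3}+1/6<0.9$, and Lemma 3 applies.

*Part 2.* Choose two agents that attain $\omega_R$. Label a shortest path between them $0,\dots,D$, so that $1\le D\le R$ and $\theta_D=\theta_0+\omega_R$. Give every other agent the diagonal entry $L$ and no coupling. It remains to define $Q$ on the path.

Let $v_0=v_D=1$ and $v_k=D^{-1/2}$ for $0<k<D$. Write $u_k=x_k/v_k$, and define a symmetric tridiagonal matrix $K$ by
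$$x^TKx=3D\mu\,S,\qquad S=\sum_{k=1}^D(u_k-u_{k-1})^2.$$
Then $Kv=0$. With $\alpha(t)=\Pi_{[0,1]}[(t-\theta_0)/\omega_R]$ and $e_k$ the coordinate vectors, set
$$Q(t)=K+5\mu\big(\alpha(t)\,e_0e_0^T+(1-\alpha(t))\,e_De_D^T\big).$$
Its Lipschitz constant is $5\mu/\omega_R\le\ell$. Only rows $0$ and $D$ vary, and each is sampled when it equals the corresponding row of $K$. Thus $\Upsilon=K$ on the path, whatever the other sample times are.

We now check Assumption 1. By the Cauchy–Schwarz inequality, $u_k^2\le2u_0^2+2kS$. Therefore
$$\|x\|^2=u_0^2+u_D^2+\frac1D\sum_{k=1}^{D-1}u_k^2\le\Big(5-\frac2D\Big)u_0^2+(3D-1)S.$$
For $x\neq0$, the right side is strictly less than $5u_0^2+3DS$. Hence $K+5\mu e_0e_0^T\succ\mu I$. By symmetry, the same holds with $e_D$ in place of $e_0$. Each $Q(t)$ is a convex combination of these two matrices.

In the other direction, $S\le2(x_0^2+x_D^2)+4D\sum_{0<k<D}x_k^2$, which gives
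$$Q(t)\preceq\max\{6D+5,\,12D^2\}\,\mu I\preceq LI.$$
This proves the first claim. Since the lower bound is strict, $Q(t)-\zeta I$ is also admissible for small $\zeta>0$, and its aggregate has the eigenvalue $-\zeta$. ∎

**Corollary 1.** In the setting of Theorem 1, let Assumptions 1–3 hold.

1. If $\ell\omega_R\le\mu/6$, then, with $\sigma$, $\Delta$, and the iterates as in Lemma 1,
$$\|x(k)-x^*(t)\|\le\Big(1-\frac1{5(\kappa+1)}\Big)^kd_{\mathcal X}+10(\kappa+1)\sigma\Delta.$$
2. If $\ell\omega_R\ge5\mu$ and the sampling pattern repeats with period $T\ge2W$, then there are boxes of any diameter on which every algorithm using the block-row samples has worst-case error at least $d_{\mathcal X}/2$. This holds even when $\sigma=0$.

*Proof.* Combine Theorem 1 with Lemmas 1 and 2, scaling $v$ as needed. ∎

The tracking bounds in [1] depend on the size of $\mathcal X$. Corollary 1 shows when the steady-state error can instead be bounded using only $\mu$, $L$, $\ell$, $\sigma$, and $\Delta$.

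### B. The Sharp Constant for Neighbors

Suppose now that only the skew between neighbors is known. Define
$$\Gamma(\kappa)=\inf_{G,\theta}\ \ell_*(G,\theta)\,\omega_1/\mu,$$
where $G$ ranges over connected graphs of all sizes and $\theta$ over nonconstant sample times.

**Theorem 2.** For all sufficiently large $\kappa$,
$$\Big(1-\frac4{\sqrt\kappa}\Big)\frac{2a^{-3/2}}{\sqrt\kappa}\le\Gamma(\kappa)\le\Big(1+\frac4{\sqrt\kappa}\Big)\frac{2a^{-3/2}}{\sqrt\kappa},$$
where $2a^{-3/2}=1.9449\ldots$. The upper bound is realized on a path of $\lceil\kappa\rceil$ agents with equally spaced sample times and a symmetric singular $\Upsilon$.

*Proof.* Rescale the objective and time so that $\mu=\omega_1=1$. Let $\ell_0=2a^{-3/2}\kappa^{-1/2}$. Then $a(\kappa\ell_0^2/4)^{1/3}=1$ and $\ell_0<2\kappa^{-1/2}$.

If $\ell\le(1-4\kappa^{-1/2})\ell_0$, then Lemma 3 with $R=1$ has
$$\eta\le(1+\kappa^{-1})^{1/3}(1-4\kappa^{-1/2})^{2/3}+2\kappa^{-1/2}=1-\tfrac23\kappa^{-1/2}+O(\kappa^{-1}).$$
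This is less than $1$ for large $\kappa$, which proves the lower bound.

For the upper bound, let $\ell=(1+4\kappa^{-1/2})\ell_0$, $N=\lceil\kappa\rceil$, and $\theta_k=k$. Let $J$ be the $N\times N$ tridiagonal matrix with diagonal entries $2$ and off-diagonal entries $-1$. Its smallest eigenvalue is $\lambda_1=4\sin^2\frac{\pi}{2N+2}\le\pi^2/N^2$. With $w=(\kappa-\ell N)/4$, set
$$Q(t)=w(J-\lambda_1I)+\ell\operatorname{diag}\big(|k-t|\big)_{k\in[N]},\qquad1\le t\le N,$$
and extend $Q$ continuously by constants outside this interval.

This path of matrices is $\ell$-Lipschitz, and $Q(t)\preceq(4w+\ell N)I=\kappa I$. The second term is a potential well centered at whichever agent is currently sampling. No agent ever observes it, so $\Upsilon=w(J-\lambda_1I)$, which is singular.

It remains to show that $Q(t)\succeq I$. Extend $x\in\mathbb R^N$ by zero to $\mathbb Z$, and let $u$ be its piecewise linear interpolant. Then
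$$\int u'^2=x^TJx,\qquad\int u^2=\|x\|^2-\tfrac16x^TJx,\qquad\int|s-t|\,u(s)^2ds\le\sum_k(|k-t|+1)x_k^2.$$
The last bound holds because $u^2$ lies below the piecewise linear interpolant of $(x_k^2)$. Let $h=a((w-1)\ell^2)^{1/3}$. Lemma 5 in Appendix A gives
$$(w-1)\,x^TJx+\ell\sum_k(|k-t|+1)x_k^2\ge h\big(\|x\|^2-\tfrac16x^TJx\big).$$
Hence, whenever $w>1$ and $h\le6$,
$$Q(t)\succeq(h-\ell-w\lambda_1)I.\tag{3}$$
Since $4(w-1)/\kappa=1-\ell_0+O(\kappa^{-1})$, we have $h=1+\frac83\kappa^{-1/2}-\frac13\ell_0+O(\kappa^{-1})$. It follows that
$$h-\ell-w\lambda_1=1+\tfrac83(1-a^{-3/2})\kappa^{-1/2}+O(\kappa^{-1}).$$
Because $a>1$, this exceeds $1$ for large $\kappa$. ∎

## V. Agreement on Objectives

Write $Q_i=Q(\theta_i)$. Neighbors with small skew sample nearby Hessians, since $\|Q_i-Q_j\|\le\ell\omega_1$. One might expect this closeness to be the reason that Theorem 2 is independent of $N$. This section shows that closeness alone is not enough.

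Let $\rho$ be a pseudometric on $[N]$ with values in $[0,L]$. A family $Q_1,\dots,Q_N\in\mathcal Q_G$ is *$\rho$-close* if $\|Q_i-Q_j\|\le\rho(i,j)$ for all $i,j$. Its aggregate has block rows $\Upsilon^{[i]}=Q_i^{[i]}$. Every such family arises under Assumptions 1 and 3, for any $\ell>0$, by linear interpolation between well-separated sample times.

For vectors $\chi_1,\dots,\chi_N\in\mathbb R_+^N$, define
$$F_i(\chi)=\sum_k\rho(i,k)\chi_i(k)^2+L\sum_{j\sim i}\|\chi_i-\chi_j\|^2,\qquad\Lambda(G,\rho)=\min_{\|\chi_1\|=\dots=\|\chi_N\|=1}\ \max_iF_i(\chi).$$
Thus $\Lambda$ is small when each $\chi_i$ can be concentrated near $i$ while changing little across edges. The next theorem shows that localization is optimal up to constants: when no good $\chi$ exists, the dual variables yield a singular aggregate.

**Theorem 3.** Let $G$ have maximum degree at most $d$, and write $\Lambda=\Lambda(G,\rho)$.

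1. Every $\rho$-close family satisfies $m(\Upsilon)\ge\mu-2\sqrt{d+1}\,\Lambda$.
2. If $\Lambda\ge12(d+1)\mu$, then some $\rho$-close family makes $\Upsilon$ symmetric and singular.

*Proof.* *Part 1.* Let $\chi$ attain $\Lambda$, let $\|x\|=1$, and let $y^k$ have blocks $\chi_i(k)x_i$. Since $1-\chi_i^T\chi_j=\frac12\|\chi_i-\chi_j\|^2$,
$$x^T\Upsilon x=\sum_k(y^k)^TQ_ky^k+\sum_k(y^k)^T(\Upsilon-Q_k)y^k+\frac12\sum_i\sum_{j\sim i}\|\chi_i-\chi_j\|^2\,x_i^T\Upsilon_{ij}x_j.$$
The first term is at least $\mu$. The third has absolute value at most $\Lambda/2$, because $|x_i^T\Upsilon_{ij}x_j|\le\frac L2(\|x_i\|^2+\|x_j\|^2)$.

For the second term, block row $i$ of $\Upsilon-Q_k$ has norm at most $\rho(i,k)$ and is supported on $\mathcal N_i=\{j:d_G(i,j)\le1\}$. By the Cauchy–Schwarz inequality, the term has absolute value at most
$$\Big(\sum_i\|x_i\|^2\sum_k\rho(i,k)\chi_i(k)^2\Big)^{1/2}\Big(\sum_i\sum_{j\in\mathcal N_i}\|x_j\|^2\sum_k\rho(i,k)\chi_j(k)^2\Big)^{1/2}.$$
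For $j\in\mathcal N_i$, the bound $\rho\le L$ gives
$$\sum_k\rho(i,k)\chi_j(k)^2\le2\sum_k\rho(i,k)\chi_i(k)^2+2L\|\chi_i-\chi_j\|^2\le2\Lambda.$$
The product is therefore at most $\sqrt{2(d+1)}\,\Lambda$. Part 1 follows because $\frac12+\sqrt{2(d+1)}\le2\sqrt{d+1}$.

*Part 2.* In the variables $p_{ik}=\chi_i(k)^2\ge0$, each $F_i$ is convex and positively homogeneous of degree one, since $(\sqrt p-\sqrt q)^2=p+q-2\sqrt{pq}$. Normalizing vectors of norm at least one is a projection onto the unit ball, and it does not increase any $F_i$. Hence $\Lambda$ is the value of the convex program
$$\min_{\lambda\in\mathbb R,\ p\ge0}\lambda\quad\text{subject to}\quad F_i(p)\le\lambda,\quad\sum_kp_{ik}\ge1\quad(i\in[N]).$$
Slater's condition holds, so there are multipliers $\pi_i,\nu_i\ge0$ such that
$$\lambda+\sum_i\pi_i(F_i(p)-\lambda)+\sum_i\nu_i\Big(1-\sum_kp_{ik}\Big)\ge\Lambda\quad\text{for all }\lambda\in\mathbb R,\ p\ge0.$$
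Varying $\lambda$ gives $\sum_i\pi_i=1$. Taking $p=0$ gives $\sum_i\nu_i\ge\Lambda$. Scaling $p$ to infinity gives $\sum_i\pi_iF_i(p)\ge\sum_{i,k}\nu_ip_{ik}$.

Fix $k\in[N]$ and $u\in\mathbb R^N$. Apply the last inequality with $p_{ik}=u_i^2$ and all other columns of $p$ equal to zero. Writing $w_{ij}=\pi_i+\pi_j$ and using $(|u_i|-|u_j|)^2\le(u_i-u_j)^2$, we obtain
$$\sum_i\pi_i\rho(i,k)u_i^2+L\sum_{\text{edges }ij}w_{ij}(u_i-u_j)^2-\sum_i\nu_iu_i^2\ge0.\tag{4}$$
Let $v_i=\big(\frac1N+\pi_i+\sum_{j\sim i}w_{ij}\big)^{1/2}$, so that $\|v\|^2\le2(d+1)$. With $u_i=x_i/v_i$, define symmetric $G$-sparse matrices by
$$x^TKx=L\sum_{\text{edges }ij}w_{ij}(u_i-u_j)^2-\sum_i\nu_iu_i^2,\qquad M_k=K+\operatorname{diag}\big(\rho(i,k)\big)_{i\in[N]}.$$
By (4) and $v_i^2\ge\pi_i$, we have $M_k\succeq0$. From $v_i^2\ge\sum_{j\sim i}w_{ij}$ we get $K\preceq2LI$, and so $M_k\preceq3LI$.

Let $\tau=-\lambda_{\min}(K)$. Since $v^TKv\le-\Lambda$, we have $\tau\ge\Lambda/(2d+2)\ge6\mu$. Since $M_k\succeq0$ and $\rho\le L$, we also have $\tau\le L$. Set
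$$Q_k=\mu I+\frac\mu\tau M_k.$$
Its spectrum lies in $[\mu,\mu+L/2]\subseteq[\mu,L]$. The differences $Q_k-Q_{k'}$ are diagonal, so the triangle inequality for $\rho$ shows that the family is $\rho$-close. Row $k$ of $M_k$ equals row $k$ of $K$. Therefore $\Upsilon=\mu I+(\mu/\tau)K$, which is singular. ∎

Let $\varepsilon_*(G)$ be the infimum of those $\varepsilon$ for which some family in $\mathcal Q_G$, with $\|Q_i-Q_j\|\le\varepsilon$ on every edge, has $m(\Upsilon)\le0$. These families are exactly the $\rho_\varepsilon$-close ones, where $\rho_\varepsilon=\min\{\varepsilon d_G,L\}$.

**Corollary 2.** Every $G$ of maximum degree at most $d$ satisfies
$$\varepsilon_*(G)\ge\frac{\mu}{8(d+1)^{5/4}\sqrt\kappa\,\log N}.$$
Conversely, there are absolute constants $C$ and $\kappa_0$ such that, whenever $N\ge\kappa\ge\kappa_0$, some graph on $N$ vertices with maximum degree $3$ has
$$\varepsilon_*(G)\le\frac{C\mu}{\sqrt\kappa\,\log N}.$$

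*Proof.* For $\beta>0$, let $\chi_i(k)^2=e^{-\beta d_G(i,k)}/Z_i$, where $Z_i\ge1$ is the normalizing constant. This distribution has entropy at most $\log N$, so $\beta\sum_kd_G(i,k)\chi_i(k)^2\le\log N$.

For $i\sim j$ we have $|\log\chi_i(k)-\log\chi_j(k)|\le\beta$. The inequality $|s-s'|\le\frac12(s+s')|\log s-\log s'|$ then gives $\|\chi_i-\chi_j\|\le\beta$. Choosing $\beta^3=\varepsilon\log N/(dL)$ yields
$$\Lambda(G,\rho_\varepsilon)\le\frac{\varepsilon\log N}{\beta}+dL\beta^2=2\big(dL\varepsilon^2\log^2N\big)^{1/3}.$$
The first claim now follows from Theorem 3(1).

For the converse, take $\lambda_0$ from Lemma 6. Let $s=\lfloor\sqrt{\lambda_0\kappa}/24\rfloor$, and let $M$ be the largest even integer not exceeding $2N/(3s)$. For large $\kappa_0$, we have $s\ge2$, $M\ge6\sqrt N$, and $\kappa\ge384$.

Take the graph $H$ on $M$ vertices from Lemma 6, and replace each edge by a path with $s$ edges. This uses at most $N$ vertices. Attach any remaining vertices as a path hanging from a vertex of degree two, and call the result $G$.

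Suppose $\Lambda(G,\rho_\varepsilon)<48\mu$, and let $\chi$ attain it. The endpoints of each edge of $H$ then satisfy $\|\chi_i-\chi_j\|^2\le48s^2/\kappa\le\lambda_0/12$. By Lemma 6, the average of $\|\chi_i-\chi_j\|^2$ over ordered pairs of vertices of $H$ is at most $1/4$.

A ball of radius $\frac12\log_2N$ in $H$ has at most $3\sqrt N\le M/2$ vertices. Hence some pair has both $d_G(i,j)\ge\frac s2\log_2N$ and $\|\chi_i-\chi_j\|^2\le\frac12$. For this pair,
$$\sum_k\min\{\chi_i(k)^2,\chi_j(k)^2\}=1-\tfrac12\sum_k|\chi_i(k)^2-\chi_j(k)^2|\ge1-\|\chi_i-\chi_j\|>\tfrac14.$$
The triangle inequality for $\rho_\varepsilon$ gives $\frac14\rho_\varepsilon(i,j)\le F_i+F_j<96\mu$. Since $L\ge384\mu$, this forces $\varepsilon<768\mu/(s\log_2N)$.

At $\varepsilon=768\mu/(s\log_2N)$ we must therefore have $\Lambda\ge48\mu$, and Theorem 3(2) applies with $d=3$. ∎

A family $\mathcal G$ of graphs has *property A* if for every $\zeta>0$ there is an $S$ with the following property. Each $G\in\mathcal G$ admits unit vectors $\chi_i$, supported within distance $S$ of $i$, such that $\|\chi_i-\chi_j\|\le\zeta$ on every edge. This is the uniform version of [11, Proposition 2.4(2)]. By taking absolute values, we may assume that the vectors are nonnegative.

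**Corollary 3.** Let $\mathcal G$ be a family of connected graphs of maximum degree at most $d$. Then $\inf_{G\in\mathcal G}\varepsilon_*(G)>0$ for all $0<\mu<L$ if and only if $\mathcal G$ has property A.

*Proof.* Property A gives $\Lambda(G,\rho_\varepsilon)\le\varepsilon S+dL\zeta^2$. Choose first $\zeta$ and then $\varepsilon$ small, and apply Theorem 3(1).

Conversely, given $\zeta\in(0,1)$, take $\kappa=12(d+1)/\zeta^2$ and $0<\varepsilon<\inf_{\mathcal G}\varepsilon_*(G)$. By Theorem 3(2), $\Lambda(G,\rho_\varepsilon)<\zeta^2L$ for all $G\in\mathcal G$. The optimal vectors thus differ by at most $\zeta$ across each edge. Moreover, the part of $\chi_i$ beyond distance $S=L/\varepsilon$ from $i$ has norm at most $\zeta$. Deleting that part and renormalizing moves $\chi_i$ by at most $2\zeta$, so the new vectors differ by at most $5\zeta$ across each edge. ∎

## VI. Numerical Example

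We evaluate the preceding formulas for a line of $10^4$ agents with $\kappa=1200$. A sampling command travels down the line with latency $\delta$ per hop, so that $\theta_k=k\delta$.

- The global bound (1) certifies strong convexity only for $\ell\delta<\mu/9999$.
- At $\ell\delta=0.05\mu$, Lemma 3 with $R=1$ gives $\eta<0.98\mu$, so the aggregate is strongly convex.
- At $\ell\delta=0.065\mu$, place the construction of Theorem 2 on the first $1200$ agents and decouple the rest. In its normalization, $w=280.5$, $1.076<h<1.078$, and $w\lambda_1<0.002$. By (3) the instance is admissible, and its aggregate is singular.

The critical value of $\ell\delta/\mu$ therefore lies in $[0.05,0.065]$, and it stays in this interval however much longer the line is made.

## VII. Conclusion

For $\kappa\ge12$, asynchronous sampling is guaranteed to preserve strong convexity when agents within about $\sqrt\kappa$ hops sample within about $\mu/\ell$ of one another. On no connected graph can this requirement be weakened by more than a constant factor. Agreement on sampled Hessians is weaker than agreement on sample times, and its value depends on the geometry of the network.

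Our lower bounds hold for all patterns of computation and communication, whereas our tracking upper bound uses lock-step iterations. We have not determined the best dependence on the degree in Theorem 3.

## Appendix

### A. Technical Lemmas

**Lemma 4 (Bernstein's inequality [15, Chapter 11]).** If $q(\xi)=\sum_jq_je^{\mathrm i\lambda_j\xi}$ is a finite sum with $q_j\in\mathbb C$ and $\lambda_j\in[-\delta,\delta]$, then $\sup_{\mathbb R}|q'|\le\delta\sup_{\mathbb R}|q|$.

**Lemma 5.** For $A,B>0$ and real $\chi\in H^1(\mathbb R)$,
$$\int\big(A\chi'(s)^2+B|s|\chi(s)^2\big)ds\ge a(AB^2)^{1/3}\int\chi(s)^2ds.$$
Equality holds for $\chi(s)=\mathrm{Ai}\big((B/A)^{1/3}|s|-a\big)$.

*Proof.* This is classical. By scaling, take $A=B=1$. The function $\mathrm{Ai}(|s|-a)$ is positive and decays rapidly. It is $C^2$ because $\mathrm{Ai}'(-a)=0$, and it solves $-\chi''+|s|\chi=a\chi$. A positive eigenfunction of this operator is its ground state. ∎

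**Lemma 6.** There is a $\lambda_0\in(0,1]$ such that, for every sufficiently large even $M$, some connected $3$-regular graph $H$ on $M$ vertices satisfies
$$\frac1{M^2}\sum_{i,j}\|\chi_i-\chi_j\|^2\le\frac2{\lambda_0M}\sum_{\text{edges }ij}\|\chi_i-\chi_j\|^2$$
for all Euclidean vectors $\chi_1,\dots,\chi_M$.

*Proof.* By [16], such graphs exist with Laplacian spectral gap at least an absolute constant $\lambda_0$. Apply the variational characterization of the gap to each coordinate. ∎

### B. Proof of Lemma 3

If $\ell\omega_R=0$, then $\Upsilon=Q(\theta_1)$ and the claim is immediate. Otherwise, set
$$\delta=\omega_R/R,\qquad b=(\omega_R-\delta)/2,\qquad E=\Upsilon-cI.$$

*Step 1: Smoothing the sample times.* Splitting a shortest path into pieces with at most $R$ edges gives
$$|\theta_i-\theta_j|\le\omega_R\lceil d_G(i,j)/R\rceil\le\delta\,d_G(i,j)+2b.$$
Hence $\varphi_i=b+\min_j\big(\theta_j+\delta\,d_G(i,j)\big)$ satisfies
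$$|\varphi_i-\theta_i|\le b\ \text{ for all }i,\qquad|\varphi_i-\varphi_j|\le\delta\ \text{ for }i\sim j.\tag{5}$$

*Step 2: Localizing in time.* Let $\chi$ be the extremal function of Lemma 5 for $A=c\delta^2/2$ and $B=\ell$, normalized so that $\int\chi^2=1$. Put $I_1=\int|s|\chi^2$ and $I_2=\int\chi'^2$. Then
$$\tfrac12c\delta^2I_2+\ell I_1+\ell\omega_R=\eta.\tag{6}$$
Let $\Phi$ be block diagonal with blocks $\varphi_iI_{n_i}$. Define $X_t=\chi(\Phi-tI)$ and $\tilde E=\int X_tEX_t\,dt$, and note that $\int X_t^2\,dt=I$. With $\hat\chi$ the unitary Fourier transform, Plancherel's theorem applied to each block gives
$$\tilde E=\int e^{\mathrm i\xi\Phi}Ee^{-\mathrm i\xi\Phi}\,|\hat\chi(\xi)|^2\,d\xi.$$

Fix real unit vectors $y,z$, and let $q(\xi)=z^Te^{\mathrm i\xi\Phi}Ee^{-\mathrm i\xi\Phi}y$. Then $|q|\le\|E\|$. Since $E$ is $G$-sparse, (5) shows that the frequencies of $q$ lie in $[-\delta,\delta]$. Two applications of Lemma 4 give $|q''|\le\delta^2\|E\|$.

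The function $|\hat\chi|^2$ is an even probability density with second moment $I_2$. Expanding $q$ about $0$ therefore yields
$$\|\tilde E-E\|\le\tfrac12\delta^2I_2\|E\|.\tag{7}$$

*Step 3: Comparing with the true Hessian.* Write $y_t=X_ty$ and $z_t=X_tz$. Then
$$z^T\tilde Ey=\int z_t^T(Q(t)-cI)y_t\,dt+\int z_t^T(\Upsilon-Q(t))y_t\,dt.$$
By Assumption 1 and the Cauchy–Schwarz inequality, the first integral has absolute value at most $c-\mu$. For the second, we use
$$\Upsilon-Q(t)=\int_t^\infty P_{\{\theta>s\}}\dot Q(s)\,ds-\int_{-\infty}^tP_{\{\theta<s\}}\dot Q(s)\,ds.$$
For almost every $s$, the matrix $\dot Q(s)$ is $G$-sparse and has norm at most $\ell$. If $\theta_i>s$, then (5) gives $\varphi_i>s-b$, and $\varphi_j>s-b-\delta$ for all $j\sim i$. Thus
$$|z_t^TP_{\{\theta>s\}}\dot Q(s)y_t|\le\frac\ell2\Big(\|P_{\{\varphi>s-b\}}z_t\|^2+\|P_{\{\varphi>s-b-\delta\}}y_t\|^2\Big).$$
The same bound holds for $P_{\{\theta<s\}}$ with the sets $\{\varphi<s+b\}$ and $\{\varphi<s+b+\delta\}$. Integrating in $s$ gives
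$$|z_t^T(\Upsilon-Q(t))y_t|\le\frac\ell2\sum_i\chi(\varphi_i-t)^2\Big[\big(|\varphi_i-t|+2b\big)\|z_i\|^2+\big(|\varphi_i-t|+2b+2\delta\big)\|y_i\|^2\Big].$$
The integral of the right side over $t$ is $\ell(I_1+2b+\delta)=\ell I_1+\ell\omega_R$. Hence
$$\|\tilde E\|\le c-\mu+\ell I_1+\ell\omega_R.\tag{8}$$

*Step 4: Combining the estimates.* Let $\vartheta=\delta^2I_2/2$. By (6), $c\vartheta\le\eta<\mu<c$, so $0\le\vartheta<1$. Equations (6)–(8) give
$$\|E\|\le c-\mu+\eta+\vartheta(\|E\|-c).$$
Since $\eta-\mu<0$, it follows that
$$\|E\|-c\le\frac{\eta-\mu}{1-\vartheta}\le\eta-\mu.$$
Finally, $m(\Upsilon)\ge c-\|E\|\ge\mu-\eta$. ∎
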